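\documentclass[a4paper,11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,bm}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A Short Proof of Viability under Financial Market Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the main theorem of Ohashi (2022) on the prevention of
market manipulation by a stabilizing linear feedback. The model is
deterministic. It has a permanent price impact $\lambda>0$, an immediate price
impact $\mu>0$, momentum traders, and two-period-lived speculators who trade
one unit or abstain and who use pure strategies. First, I derive the two claims
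argued in that paper from a single payoff formula, without controllability
theory: one explicit control makes no trade the unique subgame perfect
equilibrium outcome whenever $\lambda\leqq2\mu$, and no stabilizing linear
feedback does so when $\lambda\geqq7\mu$. Second, I show that the published
``only if $\lambda\leqq2\mu$'' is false when it is read as a condition on each
pricing rule. The necessary and sufficient condition is $\lambda<7\mu$.
\end{abstract}

\noindent\textit{Keywords}: price impact; market manipulation; linear feedback;
subgame perfect equilibrium\\
\textit{Journal of Economic Literature} Classification Numbers: G12, D49, C73

\section{Introduction}

This note gives a short proof of the result of Ohashi (2022) that a
\textit{controller}, such as a central bank, can deter \textit{market
manipulation}. In his model, short-lived speculators try to start a price trend
that momentum traders will prolong. The controller replies with a \textit{quick
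response control}, which is a linear feedback that brings the market back to
rest. A pricing rule is \textit{viable} if some such control makes no trade the
unique outcome of pure-strategy subgame perfect equilibrium (SPE).

The pricing rule is a deterministic linear version of that in Huberman and
Stanzl (2004), with permanent impact $\lambda$ and immediate impact $\mu$. The
case $\lambda=\mu$ has the form used by Kyle (1985), and the momentum traders
come from De Long et al.\ (1990). Theorem 1 of Ohashi (2022) states that
viability holds if and only if $(\lambda,\mu)$ belongs to the \textit{maximal
set}
\[
M:=\{(\lambda,\mu)\in\mathbb{R}^2_{++}\mid\lambda\leqq2\mu\}.
\]
His proof, the only one that I know of, argues two claims: every rule in $M$ is
viable, and some rules outside $M$ are not.\footnote{All references to Ohashi
(2022) are to the arXiv version.} It applies the rank test for controllability
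and the eigenvalue assignment theorem, solves for a feedback with the triple
eigenvalue $1/3$, and then examines the best response of the second speculator
over three trading periods.

The results of this note are as follows. First, I prove both claims from one
formula for the payoff of the first speculator who trades
(Theorem \ref{main}). In terms of the cumulative order, the controlled market
is a scalar recursion, and the formula involves only one of its coefficients.
A control whose recursion is of first order then makes the first trade lose
money \textit{whatever the next speculator does}. The proof uses neither of the
two control theorems, and it computes no best response. It also supplies the
existence of an SPE, which the original proof does not address.

Second, the stronger reading of the ``only if,'' that \textit{every} rule
outside $M$ fails to be viable, cannot be proved, because it is false. The rule
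$(\lambda,\mu)=(9,4)$ is a counterexample. I replace that reading by the exact
condition $\lambda<7\mu$ (Theorem \ref{sharp}). The set $M$ is the exact answer
to a different question, in which abstention must be an equilibrium after every
history and the feedback may have eigenvalues on the unit circle
(Proposition \ref{idle}).

Several ingredients are borrowed. The first trader's margin when the next
speculator abstains, and the bound on the sum of the eigenvalues, appear around
Eq.\,(10) of Ohashi (2022). The use of the second speculator to discipline the
first, which I need only for Theorem \ref{sharp}, is also his. The change of
variables is an explicit instance of the standard companion form of a linear
system (see Elaydi, 2005, Chapter 10). Existence of an SPE follows by
truncation, as in Fudenberg and Levine (1983); see also Harris (1985). Every
step is proved below.

\section{The Model}

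One security is traded in periods $n\in\mathbb{N}=\{1,2,\ldots\}$. Speculator
$n$ orders $x_n$ units in period $n$ and $-x_n$ units in period $n+1$. In
period $n$, the momentum traders order $\xi_n$ and the controller orders $u_n$,
so that the aggregate order is
\begin{equation}\label{q}
q_n=x_n-x_{n-1}+\xi_n+u_n.
\end{equation}
The price $p_n$ is measured from the initial price, and all variables are zero
for $n\leqq0$. The following assumption is maintained throughout.

\begin{assumption}\label{A}
There are constants $\lambda,\mu>0$ and $\beta\geqq0$ such that, for each
$n\in\mathbb{N}$,
\[
x_n\in\{-1,0,1\},\qquad
\xi_n=\beta(p_{n-1}-p_{n-2}),\qquad
p_n=\lambda\sum_{k<n}q_k+\mu q_n.
\]
\end{assumption}
In particular,
\begin{equation}\label{dp}
p_{n+1}-p_n=\mu q_{n+1}+(\lambda-\mu)q_n.
\end{equation}
Hence, the \textit{state} $\bm{z}_n=(p_n,q_n,q_{n-1})^{\top}$ obeys
$\bm{z}_{n+1}=A\bm{z}_n+B(u_{n+1}+x_{n+1}-x_n)$, where
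\[
A=\begin{pmatrix}
1&\lambda-\mu+\beta\mu^2&\beta\mu(\lambda-\mu)\\
0&\beta\mu&\beta(\lambda-\mu)\\
0&1&0
\end{pmatrix},
\qquad
B=\begin{pmatrix}\mu\\1\\0\end{pmatrix}.
\]

\begin{definition}
A \textup{linear feedback} is a rule $u_{n+1}=-S\bm{z}_n$ with a fixed real row
vector $S$. It is a \textup{quick response control} if every eigenvalue of
$A-BS$ has modulus less than $1$.
\end{definition}
Ohashi (2022, Definition 4) also asks the controller to stay out until the
first nonzero order. This is automatic, since the state is zero until
then.\footnote{As in his proof, I put no sign restriction on $p_n$. Under a
quick response control, the state is bounded uniformly over all plays, so price
levels stay positive if the initial price is large enough.}

\subsection{Definition of the game}

Fix a linear feedback. Speculator $n$ observes the past prices and aggregate
orders. By Eq.\,(\ref{q}), these reveal $x_1,\ldots,x_{n-1}$ one after another,
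so I identify a \textit{history} with $(x_1,\ldots,x_{n-1})$. A
\textit{strategy} assigns an action $x_n$ to each history, and the payoff is
\[
\pi_n=x_n(p_{n+1}-p_n).
\]
This payoff depends only on $x_1,\ldots,x_{n+1}$, and abstention always yields
zero. A strategy profile is an \textit{SPE} if each speculator's action is
optimal at each of his or her histories, given the other strategies.
\textit{No trade} is the outcome in which $x_n=0$ for all $n$.

\begin{definition}
The pricing rule $(\lambda,\mu)$ is \textup{SPE-viable under quick response
controls}, or simply \textup{viable}, if there is a quick response control
under which an SPE exists and every SPE has the no trade outcome.
\end{definition}

\begin{lemma}\label{exist}
An SPE exists under every linear feedback.
\end{lemma}
\begin{proof}
Let $E_N$ be the set of profiles in which speculators $1,\ldots,N$ act
optimally at all their histories. It is nonempty: fix the later strategies
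arbitrarily and use backward induction. The space of profiles is a countable
product of copies of $\{-1,0,1\}$, and so it is compact. Each optimality
inequality involves finitely many coordinates, so $E_N$ is closed. The
decreasing sets $E_N$ therefore have a common element, which is an SPE.
\end{proof}

\section{The Results with Controls}

This section proves the main theorem. Let $Q_n=\sum_{k\leqq n}q_k$ denote the
\textit{cumulative order}.

\begin{lemma}\label{scalar}
Linear feedbacks correspond one-to-one to triples $(a,b,c)\in\mathbb{R}^3$
through
\begin{equation}\label{control}
u_{n+1}=-\xi_{n+1}-(1+a)Q_n-bQ_{n-1}-cQ_{n-2}.
\end{equation}
The cumulative order then satisfies
\begin{equation}\label{rec}
Q_{n+1}+aQ_n+bQ_{n-1}+cQ_{n-2}=x_{n+1}-x_n,
\end{equation}
and the eigenvalues of $A-BS$ are the roots of $t^3+at^2+bt+c$.
\end{lemma}
\begin{proof}
The formulas $p_n=\mu Q_n+(\lambda-\mu)Q_{n-1}$ and $q_n=Q_n-Q_{n-1}$ express
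$\bm{z}_n$ linearly in $(Q_n,Q_{n-1},Q_{n-2})$. This change of coordinates is
invertible because $\lambda Q_{n-1}=p_n-\mu q_n$. Since $\xi_{n+1}$ is a fixed
linear function of $\bm{z}_n$, Eq.\,(\ref{control}) lists each linear feedback
exactly once. Substituting it into Eq.\,(\ref{q}) gives Eq.\,(\ref{rec}). The
formulas above satisfy Eq.\,(\ref{dp}) for arbitrary values of the $Q$'s, so
this calculation is valid from any state. Thus, in the new coordinates, $A-BS$
is the companion matrix of Eq.\,(\ref{rec}).
\end{proof}

\begin{theorem}\label{main}
Let $\beta\geqq0$ be arbitrary.
\begin{enumerate}
\item[\textup{(i)}] Every $(\lambda,\mu)\in M$ is viable, by means of the
control $u_{n+1}=-\xi_{n+1}-\frac32Q_n$.
\item[\textup{(ii)}] No $(\lambda,\mu)$ with $\lambda\geqq7\mu$ is viable.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider any linear feedback, and suppose that speculator $n$ is the first to
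trade. Eq.\,(\ref{rec}) gives $q_n=x_n$ and $q_{n+1}=x_{n+1}-(2+a)x_n$. By
Eq.\,(\ref{dp}) and $x_n^2=1$,
\begin{equation}\label{first}
\pi_n=\lambda-(3+a)\mu+\mu x_nx_{n+1}.
\end{equation}

(i) The stated control has $(a,b,c)=(\frac12,0,0)$. Its eigenvalues are
$-\frac12,0,0$, so it is a quick response control. By Eq.\,(\ref{first}), a
first trader earns at most $\lambda-\frac52\mu<0$ and would rather abstain.
Hence, nobody trades on the path of any SPE, and an SPE exists by
Lemma \ref{exist}.

(ii) Under any quick response control, $a<3$, because $-a$ is the sum of three
numbers of modulus less than $1$. By Eq.\,(\ref{first}), speculator 1 earns
more than $\lambda-7\mu\geqq0$ by trading, whatever $x_2$ is. Hence, speculator
1 trades in every SPE.
\end{proof}

The control in part (i) cancels the momentum order and leans against the
cumulative order. In the original coordinates, it is
\[
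S=\left(\frac{3}{2\lambda},~\beta\mu+\frac{3(\lambda-\mu)}{2\lambda},~
\beta(\lambda-\mu)\right).
\]
It places no order on the equilibrium path.

\section{The Results beyond the Maximal Set}

This section settles the rules that Theorem \ref{main} leaves open. The proof
of part (i) used only $\lambda<\frac52\mu$. Thus, $(\lambda,\mu)=(9,4)$ is
viable although it lies outside $M$. In fact, it is the bound in part (ii) that
is exact.

\begin{theorem}\label{sharp}
For each $\beta\geqq0$, the pricing rule $(\lambda,\mu)\in\mathbb{R}^2_{++}$ is
viable if and only if $\lambda<7\mu$.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{main}(ii). Let $\lambda<7\mu$, and choose
$a\in[1,3)$ so that $\gamma:=\lambda/\mu-3-a<1$. By Lemma \ref{scalar}, the
cubic $(t+a/3)^3$ defines a quick response control, with $b=a^2/3>0$. An SPE
exists by Lemma \ref{exist}.

Suppose that someone trades on the path of an SPE. Since Eq.\,(\ref{rec}) is
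time independent, I may relabel the first trader as speculator 1. By
Eq.\,(\ref{first}), optimality requires $\gamma+x_1x_2\geqq0$. This implies
$\gamma\geqq-1$ and $x_2\neq-x_1$.

For arbitrary $x_2$ and $x_3$, Eq.\,(\ref{rec}) gives
\[
q_2=x_2-(2+a)x_1,\qquad q_3=x_3-(2+a)x_2+\bigl((1+a)^2-b\bigr)x_1.
\]
By Eq.\,(\ref{dp}) and $\lambda-\mu=(\gamma+2+a)\mu$,
\[
p_3-p_2=\mu(x_3+\gamma x_2-\kappa x_1),\qquad
\kappa:=1+a+b+(2+a)(1+\gamma)>2.
\]
Because $|x_3+\gamma x_2|\leqq2$, the price change $p_3-p_2$ always has the
sign of $-x_1$. The only optimal action of speculator 2 is therefore
$x_2=-x_1$, which is a contradiction.
\end{proof}

The necessity argument of Ohashi (2022) lets the later speculators abstain
after the first trade. They need not do so in an SPE, as the last proof shows.
It is natural to ask what happens if their abstention is \textit{required} to
be optimal. Call the profile in which every speculator abstains at every
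history the \textit{idle profile}.

\begin{proposition}\label{idle}
Let $\beta\geqq0$. The idle profile is an SPE under some linear feedback with
all eigenvalues of $A-BS$ in the closed unit disk if and only if
$(\lambda,\mu)\in M$. It is an SPE under some quick response control if and
only if $\lambda<2\mu$. In both cases, the feedback can be chosen so that no
trade is the unique SPE outcome.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\section{Concluding remarks}

The payoff of a first trader depends on the control only through the sum of its
eigenvalues. Making that sum negative deters trade on all of $M$, and stability
prevents the sum from reaching $-3$. These two observations are the whole of
Theorem \ref{main}. The momentum parameter $\beta$ plays no part, because the
controller can cancel the momentum order.

The constant $7$ is specific to Assumption \ref{A} and to feedbacks on the
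three-dimensional state $\bm{z}_n$. I make no claim about other order sizes,
longer-lived speculators, or random order flow.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Proposition \ref{idle}}

For sufficiency, take $(a,b,c)=(\lambda/\mu-1,0,0)$. The eigenvalues are
$1-\lambda/\mu,0,0$. They lie in the closed unit disk if $\lambda\leqq2\mu$ and
in the open unit disk if $\lambda<2\mu$. By Eq.\,(\ref{rec}),
\[
p_n=\mu(Q_n+aQ_{n-1})=\mu(x_n-x_{n-1}),
\]
so $\pi_n=\mu x_n(x_{n+1}-2x_n+x_{n-1})$. If $x_n\neq0$ and at least one of
$x_{n-1}$ and $x_{n+1}$ is zero, then $\pi_n\leqq-\mu$. The case $x_{n+1}=0$
shows that the idle profile is an SPE. The case $x_{n-1}=0$ shows that no SPE
path has a first trader.

For necessity, suppose that $\lambda\geqq2\mu$ and that the idle profile is an
SPE under some linear feedback. Let $(q_k^*)$ be the aggregate orders when
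$x_1=1$ and all others abstain, and put
$g_k=\mu q^*_{k+1}+(\lambda-\mu)q^*_k$, so that $g_0=\mu$. By linearity and time
independence, every play satisfies
\[
p_{n+1}-p_n=\sum_{k=0}^{n}g_kx_{n+1-k}.
\]
Consider the history with $x_{n+1-k}=\operatorname{sgn}g_k$ for
$2\leqq k\leqq n$. Speculator $n+1$ will abstain, and speculator $n$ must not
gain by choosing $x_n=1$. Hence,
\begin{equation}\label{nogain}
g_1+\sum_{k=2}^{n}|g_k|\leqq0.
\end{equation}
Put $w=\mu/(\lambda-\mu)\in(0,1]$. Then
$(-w)^kg_k=\mu\bigl((-w)^kq^*_{k+1}-(-w)^{k-1}q^*_k\bigr)$. Summing over $k$
and using $q^*_0=0$ and Eq.\,(\ref{nogain}), I obtain
\[
\mu(-w)^nq^*_{n+1}=\sum_{k=0}^{n}(-w)^kg_k
\geqq\mu-w\Bigl(g_1+\sum_{k=2}^{n}|g_k|\Bigr)\geqq\mu.
\]
Thus, $|q^*_{n+1}|\geqq(\lambda/\mu-1)^n$ for all $n\in\mathbb{N}$. Along this
play, $\bm{z}_n=(A-BS)^{n-2}\bm{z}_2$ for $n\geqq2$. Since $q^*_n$ does not
tend to zero, the feedback is not a quick response control. If $\lambda>2\mu$,
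then $|q^*_n|$ grows exponentially, so $A-BS$ has an eigenvalue outside the
closed unit disk. \hfill$\blacksquare$

\section*{References}
\begin{enumerate}
\item De Long, J.\,B., Shleifer, A., Summers, L.\,H., and Waldmann, R.\,J.,
1990. Positive feedback investment strategies and destabilizing rational
speculation. J. Finance 45, 379--395.
\item Elaydi, S., 2005. \textit{An Introduction to Difference Equations}.
Springer, New York.
\item Fudenberg, D., and Levine, D., 1983. Subgame-perfect equilibria of
finite- and infinite-horizon games. J. Econ. Theory 31, 251--268.
\item Harris, C., 1985. Existence and characterization of perfect equilibrium
in games of perfect information. Econometrica 53, 613--628.
\item Huberman, G., and Stanzl, W., 2004. Price manipulation and
quasi-arbitrage. Econometrica 72, 1247--1275.
\item Kyle, A., 1985. Continuous auctions and insider trading. Econometrica 53,
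1315--1335.
\item Ohashi, Y., 2022. A model of financial market control. arXiv:2205.01260.
\end{enumerate}

\end{document}
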